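# How Many Colors Are Enough? Tight Thresholds for Complete Prefixes of Safe Nets with Presburger Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite safe high-level Petri net with colors in $\mathbb N$, one initial marking, and Presburger guards. Suppose that a prefix of its symbolic unfolding has $n$ events and is complete when the colors are restricted to $\{0,\dots,m\}$. We determine how large $m$ must be to conclude that the prefix is complete for all colors. The threshold is $2^{2^{O(n)}}$ in general and $O(n)$ for difference guards. For conjunctions of linear inequalities it is $2^{O(n^{w+1})}$, where $w$ is the largest number of concurrent events. The constants depend on the net, and all bounds are attained. Thus a net with such linear guards either is symbolically compact, or its complete prefixes need $\Omega((\log m)^{1/(w+1)})$ events. For linear guards we also show that recognizing cut-off events is $\Pi_2^p$-complete, whereas recognizing cut-off\* events is coNEXP-complete.

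**Keywords:** High-level Petri Nets, Symbolic Unfoldings, Complete Prefixes, Presburger Arithmetic

## Introduction

A *complete finite prefix* of the unfolding of a Petri net represents all reachable markings without enumerating interleavings. McMillan introduces such prefixes in [12], and Esparza, Römer, and Vogler show in [3] how to keep them small. For high-level nets, Chatain and Jard define the *symbolic unfolding* in [1]. There, one event stands for many firing modes.

In [16], Würdemann, Chatain, Haar, and Panneke construct complete prefixes of symbolic unfoldings. They give two versions of their algorithm. The first, which we call ERV, compares a new event with the cones of earlier events. The second, ERV\*, compares it with all earlier configurations, as Heljanko does for low-level nets in [8]. They exhibit nets with colors $\{0,\dots,m\}$ whose symbolic prefix is the same for every $m$ and remains complete for the color set $\mathbb N$. A net that has a finite complete prefix is called *symbolically compact*.

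These examples suggest a question that, to our knowledge, has not been asked. *When can completeness for finitely many colors be extrapolated to all colors?* Equivalently, how slowly can the prefixes of a net that is not symbolically compact grow with $m$? Some caution is needed. Our running example has a prefix with at most 43 events that is complete for all 32-bit colors, although the net is not symbolically compact.

In this paper we answer the question for finite safe nets with one initial marking and Presburger guards. In the table, $n$ is the number of events of a prefix that is complete for the colors $\{0,\dots,m\}$, $w$ is the largest number of concurrent events, and $c$ depends only on the net. Linear guards are conjunctions of linear inequalities.

| Guards | Prefix | Complete for $\mathbb N$ if | Size if the net is not symbolically compact |
|---|---|---|---|
| difference | any | $m\ge cn$ | $\Omega(m)$ |
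| linear | any | $m\ge 2^{cn^{w+1}}$ | $\Omega((\log m)^{1/(w+1)})$ |
| linear | output of ERV | $m\ge 2^{cn^2}$ | $\Omega(\sqrt{\log m})$ |
| Presburger | any | $m\ge 2^{2^{cn}}$ | $\Omega(\log\log m)$ |

Every row is attained by the output of ERV or ERV\* on a suitable net, the second row for every $w\ge1$. Each additional concurrent component can therefore hide incompleteness for asymptotically longer. The cone-based criterion of ERV is not affected by this.

The same distinction governs the cost of the two criteria. The implementation in [16] spends almost all its time in the SMT solver, and [16, Sec. 4.4] discusses whether the cut-off\* criterion is feasible. For linear guards, we show that one cut-off check is $\Pi_2^p$-complete and one cut-off\* check is coNEXP-complete.

The upper bounds rest on a small-solution lemma for differences of projected integer programs. Bounds of this kind for semilinear sets are due to Huynh [9] and to Chistikov and Haase [2]. We prove the variant we need directly, using the rounding argument of von zur Gathen and Sieveking [4]. The lower bounds use the classical fact that every number has a small non-divisor. Haase uses non-divisibility in [6] to obtain existential Presburger formulas with doubly exponential periods, and our example for the last row follows that idea. The construction for the second row lets $w$ concurrent components test about $n^w$ large divisors with only $O(n)$ events.

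## 1. High-level nets, truncations & prefixes

We follow the formalism of [1, 16]. Logarithms have base 2.

### 1.1. Nets and their truncations

In a high-level Petri net, tokens carry colors, arcs carry variables, and each transition has a guard over the variables on its arcs. A *mode* of a transition is an assignment of colors to these variables that satisfies the guard. The net is *safe* if no reachable marking has two tokens on one place.

Throughout, a *net* $N$ is a finite safe high-level Petri net with color set $\mathbb N$, a single initial marking, and guards in Presburger arithmetic. Its set of transitions is $T$, and as usual every transition has an input place. We distinguish two kinds of guards.

- A *linear guard* is a conjunction of linear inequalities with integer coefficients.
- A *difference guard* is a Boolean combination of constraints $x-y\le a$ and $x\le a$ with $a\in\mathbb Z$.

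Let $m$ be at least the largest initial color. The *truncation* $N_m$ has the colors $\{0,\dots,m\}$, and its modes are the modes of $N$ with values at most $m$. When describing a net, we name the color on a place after that place and prime its new value. Colors that are not mentioned stay unchanged.

**Example 1.1.** The running example has places $s,p$ and five further places $q,Q,y,u,v$, called registers. Initially only $s$ is marked. There are three transitions.

- *init* consumes the token on $s$, puts a color $x$ on $p$, and fills the registers. Its guard is $u<x<u+v\ \land\ q=1\ \land\ Q=y$.
- *work* consumes and reproduces all registers, with $q'=2q+1\ \land\ Q'=2Q+y$.
- *release* requires $q=v\land Q=u$ and refills all registers with arbitrary colors.

After $i$ firings of *work* and no release, we have $q=2^{i+1}-1$ and $Q=qy$. A first release at this point is possible, for a suitable initial choice of $y,u,v$, exactly if $q$ does not divide $x$. Since
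$$\operatorname{lcm}(3,7,15,\dots,1023)=16\,929\,355\,905>2^{32},$$
eleven firings reach every reachable marking of $N_m$ for $m=2^{32}-1$. By Lemma 4.2 below, ERV produces at most 43 events on this truncation, while $N$ has no finite complete prefix.

### 1.2. Symbolic unfoldings and complete prefixes

The symbolic unfolding $\Upsilon(N)$ is an occurrence net whose conditions and events are labeled by places and transitions. Let $C$ be a finite set of events that is causally closed and free of structural conflict. An *instantiation* of $C$ chooses a mode for each event so that every condition is consumed with the color it initially held or was produced with. If an instantiation exists, $C$ is a *configuration*. The *cone* $[e]$ consists of $e$ and its causal predecessors. The *depth* of $e$ is the length of a longest chain of events ending in $e$.

The conditions occupied after $C$ form $\mathrm{cut}(C)$. We write $\mathcal M(C)$ for the set of markings produced by instantiations of $C$, and $\mathcal M_m(C)$ for those produced by instantiations with values at most $m$. We identify $\Upsilon(N_m)$ with the prefix of $\Upsilon(N)$ formed by the events $e$ with $\mathcal M_m([e])\ne\emptyset$.

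By safety, the conditions in a cut have distinct labels. Hence at most one event with label $t$ has all its input conditions in $\mathrm{cut}(C)$. We call it $e(C,t)$. It exists whenever a marking in $\mathcal M(C)$ enables $t$. The markings reachable by $k$ firings are those in the sets $\mathcal M(C)$ with $|C|=k$ [16, Sec. 1.3]. Completeness in the sense of [16] can thus be phrased as follows.

**Definition 1.2 (Complete prefix).** A configuration $C$ of a prefix $\beta$ *serves* a marking $M$ if $M\in\mathcal M(C)$ and $e(C,t)$ belongs to $\beta$ for every $t$ enabled at $M$. The prefix is *complete for $N$* if every reachable marking is served. Completeness for $N_m$ is defined in the same way, using $\mathcal M_m$ and the modes of $N_m$.

A net has a finite complete prefix if and only if a bounded number of firings suffices to reach every reachable marking [16, Sec. 4]. Such a net is *symbolically compact*.

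**Definition 1.3 (Width).** The *width* $w$ of $N$ is the largest number of causally maximal events in a configuration of $\Upsilon(N)$.

The maximal events of a configuration consume disjoint nonempty parts of one cut, so $w$ is at most the number of places. They also determine the configuration. A prefix with $n$ events therefore has at most $(n+1)^w$ configurations.

Fix one of the three adequate orders $\prec$ on configurations treated in [16, App. A.1]. Each is well-founded, and $|C|<|C'|$ implies $C\prec C'$. Each is computed in polynomial time from the labeled causal order, so it is the same for $N$ and $N_m$. An event $e$ of a prefix $\beta$ is a *cut-off\** if
$$\mathcal M([e])\subseteq\bigcup_{C\prec[e]}\mathcal M(C),\tag{1}$$
where $C$ ranges over the configurations of $\beta$. It is a *cut-off* if (1) holds with $C$ ranging over cones only.

ERV adds events in $\prec$-increasing order of their cones. It adds exactly those events none of whose causal predecessors has been declared a cut-off. ERV\* does the same with cut-off\* events. On $N_m$ both algorithms use $\mathcal M_m$, terminate, and return a complete prefix. We need the following step of the correctness proof, which holds for $N$ and for $N_m$.

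**Lemma 1.4 ([16], Secs. 2.2 and 4.3).** If $C$ is $\prec$-minimal among the configurations with $M\in\mathcal M(C)$, then no event of $C$ satisfies (1).

The next consequence is essentially the termination argument of [16, Sec. 4.3].

**Lemma 1.5.** If $\ell$ firings suffice to reach every reachable marking of $N_m$, then all events produced by ERV\* on $N_m$ have depth at most $\ell+1$. The same holds for ERV if $N$ has width 1 and never returns to its initial marking.

*Proof.* Let $e$ be added with $|[e]|>\ell$, and let $M\in\mathcal M_m([e])$. A $\prec$-minimal configuration $C$ for $M$ has at most $\ell$ events, so $C\prec[e]$. By Lemma 1.4 it contains no cut-off\*, so its events were added before $e$. Thus $e$ is a cut-off\*, and no successor of $e$ is added. Under the additional assumptions $C$ is nonempty, hence a cone, and the argument applies to ERV. ∎

## 2. Small witnesses

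Completeness and the cut-off criteria both assert that one set of markings is covered by others. We show that if such an assertion fails, it fails for a marking that can be produced with small colors.

### 2.1. Linear systems

A *system* $S$ is a finite list of inequalities $Ax+By\le b$ with integer coefficients. The variables $x$ are *visible* and the variables $y$ are *hidden*. We require that there is at least one variable, and that the list contains $-z\le0$ for every variable $z$. Let $X(S)$ be the set of visible parts of the integer solutions.

The *weight* of an inequality is 1 plus the sum of the absolute values of its coefficients and its right-hand side. The *height* $h(S)$ is the product of all weights. A system with $\nu$ variables has $h(S)\ge2^\nu$. Every subdeterminant of $(A\ B\ b)$ has absolute value at most $h(S)$.

We use two standard facts [14] about an integer matrix $(F\ f)$ whose subdeterminants have absolute value at most $\Delta\ge1$. The cone $\{z: Fz\le0\}$ is generated by integer vectors with entries of absolute value at most $\Delta$. The entries of the vertices of $\{z:Fz\le f\}$ satisfy the same bound.

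**Lemma 2.1.** Let $S_0,\dots,S_K$ be systems with the same visible variables, and let $H=\prod_{i=0}^K h(S_i)$. If $X(S_0)\not\subseteq\bigcup_{i\ge1}X(S_i)$, then $S_0$ has an integer solution with entries at most $H^3$ whose visible part lies outside $\bigcup_{i\ge1}X(S_i)$.

A point can miss $X(S_i)$ for two reasons. If it has no real extension to a solution, one inequality certifies this. Otherwise we keep a real extension and move it along with the point.

*Proof.* Let $(x,y_0)$ be an integer solution of $S_0$ with $x\notin\bigcup_{i\ge1}X(S_i)$. Write $S_i$ as $A_i\xi+B_i\eta\le b_i$. Let $I$ be the set of $i\ge1$ for which $S_i$ has a real solution $(x,y_i)$, and fix these $y_i$.

Let $i\ge1$ with $i\notin I$. By Farkas' lemma there is $\lambda\ge0$ with $\lambda^\top B_i=0$ and $\lambda^\top A_ix>\lambda^\top b_i$. We may take for $\lambda$ a generator of the cone $\{\lambda\ge0:\lambda^\top B_i=0\}$, with integer entries at most $h=h(S_i)$. The inequality
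$$\lambda^\top A_i\,\xi\ \ge\ \lambda^\top b_i+1\tag{2}$$
holds for $\xi=x$ and for no $\xi\in X(S_i)$. The absolute values of all entries of $(A_i\ b_i)$ sum to at most $h-1$. So (2) has weight at most $2+h(h-1)\le h^2$.

Let $W$ consist of $S_0$, the systems $S_i$ for $i\in I$, and the inequalities (2) for the remaining $i$, with all hidden variables kept disjoint. Then $h(W)\le H^2$. The number $\nu$ of variables satisfies $\nu+1\le2^\nu\le H$. The vector $z=(x,y_0,(y_i)_{i\in I})$ is a real solution of $W$.

The polyhedron of $W$ lies in the nonnegative orthant, so it is the sum of the convex hull of its vertices and its recession cone. By Carathéodory's theorem,
$$z=z_0+\mu_1g_1+\dots+\mu_\nu g_\nu,\qquad \mu_l\ge0,$$
where $z_0$ solves $W$, the $g_l$ are integer solutions of the homogeneous system, and all entries of $z_0$ and the $g_l$ are at most $H^2$.

Put $g=\sum_l\lfloor\mu_l\rfloor g_l$ and $z'=z-g$. Then $z'$ solves $W$, and its entries are at most $(\nu+1)H^2\le H^3$. Since $g$ is integral, the part $(x',y_0')$ of $z'$ is an integer solution of $S_0$.

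For $i\ge1$ outside $I$, we have $x'\notin X(S_i)$ by (2). Let $i\in I$, and suppose that $(x',y')$ is an integer solution of $S_i$. Adding the corresponding coordinates of $g$ gives an integer solution of $S_i$ with visible part $x$, a contradiction. ∎

### 2.2. Markings of configurations

Let $C_0,\dots,C_K$ be configurations of $\Upsilon(N)$, where $K\ge0$, and let $T'\subseteq T$. A *witness* is a marking in $\mathcal M(C_0)\setminus\bigcup_{i\ge1}\mathcal M(C_i)$ that enables every transition in $T'$. It is an *$m$-witness* if, in addition, it lies in $\mathcal M_m(C_0)$ and enables every transition of $T'$ in $N_m$.

**Proposition 2.2.** For every net $N$ there is a constant $c$ with the following property. Let $C_0,\dots,C_K$ have at most $n\ge1$ events each. If there is a witness, then there is an $m$-witness, provided that

1. $N$ has difference guards and $m\ge cn$, or
2. $N$ has linear guards and $m\ge2^{cn(K+1)}$, or
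3. $m\ge2^{(K+1)2^{cn}}$.

*Proof.* Discard every $C_i$ whose cut has other labels than $\mathrm{cut}(C_0)$. Take one visible variable for each of these labels.

By quantifier elimination, each guard is a disjunction of existentially quantified systems. Let $\rho\ge1$ bound the number of disjuncts. For linear guards, $\rho=1$.

Given a configuration $C$, choose a disjunct for each event and form a system from:

- the chosen disjuncts, with separate variables for each event;
- the equations fixing the initial colors;
- the equations identifying the produced and consumed color of each condition;
- the equations identifying the colors on the cut with the visible variables.

Then $\mathcal M(C)$ is the union of the sets $X(S)$ over these at most $\rho^n$ systems.

For $C_0$, add for each $t\in T'$ a disjunct of its guard over fresh variables, with its inputs equated to the visible variables. Choose all disjuncts for $C_0$ and $T'$ so that the resulting system $S_0$ is satisfied by the given witness, and keep only this system. For $C_1,\dots,C_K$, keep all systems.

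Each system has $O(n)$ inequalities, of weight bounded in terms of $N$. So its height is at most $2^{an}$ for a constant $a$. By Lemma 2.1, $S_0$ has a solution with entries at most $2^{3an(1+K\rho^n)}$ whose visible part is a witness. This solution contains an instantiation of $C_0$ and a mode for each $t\in T'$. This proves cases 2 and 3.

In case 1, all inequalities can be taken of the form $z-z'\le a$ or $\pm z\le a$, with $|a|$ bounded in terms of $N$. Eliminating the hidden variables of such a satisfiable system amounts to adding constants along simple paths of its constraint graph. Hence there is $G=O(n)$ such that every nonempty $X(S)$ is defined by constraints of the same form with $|a|\le G$. For the same reason, the least solution extending a point of $X(S)$ exceeds the largest entry of that point by at most $G$.

Sort the colors of the witness together with 0, and shorten every gap larger than $G$ between consecutive values to $G+1$. This preserves the truth value of every constraint with $|a|\le G$. The result is a witness in $X(S_0)$. Its colors are $O(n)$, since the number of places is fixed. Its least extension to a solution of $S_0$ also has entries $O(n)$. ∎

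## 3. From finitely many colors to all colors

We can now state the main result.

**Theorem 3.1.** For every net $N$, of width $w$, there is a constant $c$ with the following property. Let $\beta$ be a prefix of $\Upsilon(N_m)$ that is complete for $N_m$ and has at most $n\ge1$ events. Then $\beta$ is complete for $N$ in each of these cases:

- (a) $N$ has difference guards and $m\ge cn$;
- (b) $N$ has linear guards and $m\ge2^{cn^{w+1}}$;
- (c) $N$ has linear guards, $\beta$ is an output of ERV on $N_m$, and $m\ge2^{cn^2}$;
- (d) $m\ge2^{2^{cn}}$.

For (a), (b), and (d), we shrink a first marking that $\beta$ fails to serve. For (c), we show that each cut-off found by the algorithm remains valid for all colors. This involves only $n$ cones in place of $(n+1)^w$ configurations.

*Proof.* *Cases (a), (b), (d).* View $\beta$ as a prefix of $\Upsilon(N)$, and suppose it is not complete. Among the reachable markings that are not served, let $M$ have a shortest firing sequence.

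There is a configuration $C_0$ of $\beta$ with $M\in\mathcal M(C_0)$. If $M$ is initial, take $C_0=\emptyset$. Otherwise the preceding marking is served by some $C$, and we take $C_0=C\cup\{e(C,t)\}$ for the last transition $t$.

Let $T'$ be the set of transitions enabled at $M$. Let $C_1,\dots,C_K$ be the configurations $C$ of $\beta$ such that $e(C,t)$ exists and belongs to $\beta$ for all $t\in T'$. Since $M$ is not served, it is a witness. We have $K\le(n+1)^w$, so for a suitable $c$, Proposition 2.2 yields an $m$-witness $M'$.

The marking $M'$ is reachable in $N_m$ and enables all of $T'$ there. A configuration that serves it in $N_m$ is therefore one of $C_1,\dots,C_K$. This contradicts the fact that $M'$ is a witness.

*Case (c).* For a suitable $c$, the following two claims hold.

First, every event $e$ that was declared a cut-off satisfies (1) in $N$. Otherwise, apply Proposition 2.2 to $C_0=[e]$, the at most $n$ cones of $\beta$ that precede it, and $T'=\emptyset$. This gives a marking in $\mathcal M_m([e])$ that none of these cones represents. So $e$ was not a cut-off in $N_m$.

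Second, let $e$ be an event of $\Upsilon(N)$ whose causal predecessors all lie in $\beta$ and were not declared cut-offs. Then $e$ lies in $\beta$. Indeed, $|[e]|\le n+1$, so Proposition 2.2 with $K=0$ gives $\mathcal M_m([e])\ne\emptyset$. Thus $e$ is an event of $\Upsilon(N_m)$, and the algorithm added it.

Now let $M$ be reachable in $N$, and let $C$ be $\prec$-minimal with $M\in\mathcal M(C)$. By the first claim and Lemma 1.4, $C$ contains no declared cut-off. By the second claim and induction along the causal order, $\beta$ contains $C$ and every event $e(C,t)$. So $C$ serves $M$. ∎

A net that is not symbolically compact has no finite complete prefix. For such a net, the inequalities in Theorem 3.1 must fail for every $m$.

**Corollary 3.2.** Let $N$ be a net of width $w$ that is not symbolically compact. Then every complete prefix for $N_m$ has $\Omega(\log\log m)$ events. For difference guards it has $\Omega(m)$ events. For linear guards it has $\Omega((\log m)^{1/(w+1)})$ events, and every output of ERV has $\Omega(\sqrt{\log m})$ events.

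For a symbolically compact net, truncation may remove short firing sequences that pass through large colors. A weaker form of the first bound covers these nets as well.

**Proposition 3.3.** For every net $N$, either the outputs of ERV\* on the nets $N_m$ have bounded size, or there is $\varepsilon>0$ such that, for infinitely many $m$, every complete prefix for $N_m$ has at least $\varepsilon\log\log m$ events.

*Proof.* Let $\delta(m)$ be the number of firings needed to reach all reachable markings of $N_m$. If $\delta$ is bounded, Lemma 1.5 gives the first alternative, since $\Upsilon(N)$ has finitely many events of each depth.

Otherwise, for every $n$ there are $m$ and a marking at distance exactly $n+1$ from the initial marking of $N_m$. It lies in $\mathcal M_m(C_0)$ for some $C_0$ with $n+1$ events. Let $C_1,\dots,C_K$ be all configurations of $\Upsilon(N)$ with at most $n$ events. Each is determined by a sequence of transitions, so $K\le(|T|+1)^n$.

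Form the systems from the proof of Proposition 2.2. Add $m$ as a visible variable, together with $z\le m$ for every variable $z$ that holds a color. Lemma 2.1 yields $m'\le2^{2^{O(n)}}$ and a marking in $\mathcal M_{m'}(C_0)\setminus\bigcup_{i\ge1}\mathcal M_{m'}(C_i)$. Hence $\delta(m')>n$, and every complete prefix for $N_{m'}$ has more than $n$ events. As each $\delta(m')$ is finite, infinitely many $m'$ arise. ∎

## 4. Nets attaining the thresholds

We show that the bounds of Corollary 3.2 are attained by the algorithms of [16]. We first isolate the mechanism of Example 1.1, and then distribute it over concurrent components.

### 4.1. Divisor nets

**Definition 4.1 (Divisor net).** A *divisor net* has places $s,p$ and $w$ disjoint sets of further places, the *registers* of its $w$ *components*. Initially only $s$ is marked. Component $j$ has registers $q_j,Q_j,u_j,v_j$, and possibly others.

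A transition *init* consumes the token on $s$ and marks all other places. It chooses a color $x$ for $p$ and a number $y$, and its guard implies
$$\sum_j u_j<x<\sum_j(u_j+v_j).\tag{3}$$

Every other transition belongs to one component, and consumes and reproduces exactly its registers. One of them, $\mathit{release}_j$, requires $q_j=v_j\land Q_j=u_j$ and has arbitrary, independent outputs. The others are *work transitions*. Until the first release of component $j$, we require:

- (D1) $u_j$ and $v_j$ do not change, $q_j\ge1$, and $Q_j=yq_j$;
- (D2) the $i$-th work transition that the component fires is determined by $i$, and the value of $q_j$ after $i$ work steps is bounded by a function of $i$.

A divisor net is safe and has width at most $w$. A firing sequence *releases $x$* if it puts $x$ on $p$ and every component ends with its release.

**Lemma 4.2.** Let $N$ be a divisor net with $w$ components and at most $\tau$ transitions per component.

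1. If every $x\ge1$ can be released, then $N$ is not symbolically compact.
2. If every $x\in\{1,\dots,m\}$ can be released in $N_m$ within $\ell$ firings, then ERV\* produces at most $1+w(2\ell+\tau(\ell-1))$ events on $N_m$. For $w=1$, so does ERV.

*Proof.* (1) Fix $k$. By (D2), there is a bound $B$ on every sum $\sum_jq_j$ of values that the components hold after at most $k$ work steps and before their first release. The marking with $x=B!$ on $p$ and 0 in all registers is reachable. In any firing sequence that reaches it, every component releases, because $q_j\ge1$ until it does.

Let $q$ be the sum of the values $q_j$ at the first releases. By (D1) and the release guards, $\sum_ju_j=yq$ and $\sum_jv_j=q$. So (3) reads $yq<x<(y+1)q$. Thus $q$ does not divide $B!$, and $q>B$. The sequence is therefore longer than $k$.

(2) Every reachable marking of $N_m$ other than the initial one has some $x\in\{1,\dots,m\}$ on $p$. Releases have arbitrary outputs, so every such marking is reachable within $\ell$ firings. By Lemma 1.5, all produced events have depth at most $\ell+1$.

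Every cone consists of *init* followed by a chain of events of one component. Suppose that $e$ directly follows a release event $f$ in such a chain. Then $\mathcal M_m([e])\subseteq\mathcal M_m([f])$, since $f$ could itself have produced the outputs of $e$. So $e$ is a cut-off.

By (D2), each component thus contributes one chain of at most $\ell$ work events, at most $\ell$ first releases, and at most $\tau(\ell-1)$ direct successors of these releases. ∎

To find non-divisors, we use a classical estimate (cf. Nair [13]).

**Lemma 4.3.** For integers $A,K\ge1$, we have $\operatorname{lcm}(A,\dots,A+K-1)\ge(A/K)^K$.

*Proof.* Call the least common multiple $L$, and multiply the partial fraction identity
$$\frac{(K-1)!}{A(A+1)\cdots(A+K-1)}=\sum_{i=0}^{K-1}\binom{K-1}{i}\frac{(-1)^i}{A+i}$$
by $L$. The left side is positive and the right side becomes an integer. Hence $L\ge A^K/(K-1)!\ge(A/K)^K$. ∎

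### 4.2. Linear guards and width $w$

The idea is to let each component contribute one digit of the divisor. No event ever combines the digits. They are connected only through the guard (3), which was satisfied before the components started.

The divisor net $W_w$ has $w$ components. Component $j$ has registers $r,k,d,D,q,Q,u,v$, where we omit the index $j$. The guard of *init* is (3) together with
$$r=0,\qquad k=d=q=1,\qquad D=Q=y$$
for every component. The work transitions of component $j$ are as follows.

| Transition | Condition | Update |
|---|---|---|
| *double* | $r<k$ | $r'=r+1,\quad q'=2q,\quad Q'=2Q$ |
| *add* | $k\le r<2k$ | $r'=r+1,\quad q'=q+d,\quad Q'=Q+D$ |
| *next* | $r=2k$ | $r'=0,\quad k'=2k,\quad d'=2^{j-1}d,\quad D'=2^{j-1}D$ |

All guards are linear, and the width is exactly $w$. Until the first release, the registers $r,k,d,q$ evolve deterministically and determine the next work transition. The equations $D=yd$ and $Q=yq$ are preserved. So (D1) and (D2) hold.

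**Proposition 4.4.** For fixed $w$ and all large $m$, every $x\in\{1,\dots,m\}$ can be released in $(W_w)_m$ within $O((\log m)^{1/(w+1)})$ firings.

*Proof.* Before its first release, each component works in rounds $k=1,2,4,\dots$. Round $k$ takes $2k+1$ steps and ends after at most $5k$ steps in total. In this round, component $j$ has $d=k^{j-1}$. It first doubles $q$ exactly $k$ times, reaching a value $A_j\ge2^k$. Then $q$ passes through the values $A_j+ik^{j-1}$ for $0\le i\le k$.

Let $k$ be the least power of two with $k^{w+1}>2\log m$. Then $k=O((\log m)^{1/(w+1)})$. For large $m$ we thus have
$$k^w\le2^{k/2}\qquad\text{and}\qquad2^{5wk}\le m.$$
Put $A=\sum_jA_j$ and $K=k^w$. By Lemma 4.3,
$$\operatorname{lcm}(A,\dots,A+K-1)\ \ge\ 2^{kK/2}\ >\ m.$$
So for each $x\in\{1,\dots,m\}$, some $A+i$ with $0\le i<K$ does not divide $x$.

Write $i=\sum_ji_jk^{j-1}$ with $0\le i_j<k$, and fire *init* with
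$$y=\left\lfloor\frac{x}{A+i}\right\rfloor,\qquad v_j=A_j+i_jk^{j-1},\qquad u_j=yv_j.$$
Since $\sum_jv_j=A+i$, the guard (3) holds. Let component $j$ work until it has finished the doublings of round $k$ and made $i_j$ additions. It then has $q=v_j$ and $Q=u_j$, and it releases. The whole sequence has at most $1+w(5k+1)$ firings.

It remains to bound the colors. A work step multiplies the maximum of the registers $r,k,d,q$ by at most $2^w$. So these registers and $v_j$ are at most $2^{5wk}\le m$. The registers $q$ and $d$ never decrease, and their final values are at most $v_j$, because $k^{j-1}\le2^k\le v_j$. Hence $Q$ and $D$ are always at most $yv_j=u_j\le x$. ∎

### 4.3. Optimality

**Theorem 4.5.** There are nets that are not symbolically compact and have the following properties.

- (a) One has difference guards, and both algorithms produce $\Theta(m)$ events on its truncations.
- (b) For each $w\ge1$, one has linear guards and width $w$, and ERV\* produces $\Theta((\log m)^{1/(w+1)})$ events.
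- (c) One has linear guards, and ERV produces $\Theta(\sqrt{\log m})$ events.
- (d) One has quantifier-free guards and width 1, and both algorithms produce $\Theta(\log\log m)$ events.

In particular, each threshold in Theorem 3.1 is optimal up to the constant $c$.

*Proof.* Once a net is known not to be symbolically compact, the lower bound follows from Corollary 3.2.

For (a), take one place with initial color 0 and one transition with guard $x'=x+1$. This net is not symbolically compact, and $\Upsilon(N_m)$ is a chain of $m$ events.

For (b) and (c), take $W_w$ and $W_1$, and apply Proposition 4.4 and Lemma 4.2.

For (d), take Example 1.1 and replace the update of *work* by
$$(q'=2q\ \land\ Q'=2Q)\ \lor\ (q'=2q+1\ \land\ Q'=2Q+y).$$
This is a divisor net with a single work transition. After $i$ work steps, $q$ can be any number in $[2^i,2^{i+1})$.

Let $i=\lceil\log\log m\rceil+2$. By Lemma 4.3 with $A=2^i$ and $K=2^{i-1}$, the least common multiple of these numbers is at least $m^2>m$. So each $x\in\{1,\dots,m\}$ has a non-divisor $v$ among them. With $y=\lfloor x/v\rfloor$ and $u=yv$, we release $x$ in $i+2$ firings. All colors are at most $\max(x,2^{i+1})$, which is at most $m$ for large $m$. Lemma 4.2 completes the argument.

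In each case the output is complete for the truncation but not for the net, which gives the last claim. ∎

For $w\ge2$, the net $W_w$ also separates the two algorithms. ERV needs $\Omega(\sqrt{\log m})$ events on it, while ERV\* needs only $O((\log m)^{1/(w+1)})$.

## 5. The cost of checking cut-offs

We now make the net part of the input. An instance consists of a net $N$ with linear guards and numbers in binary, a finite prefix $\beta$ of $\Upsilon(N)$, and an event $e$ of $\beta$. That $N$ is safe and $\beta$ is a prefix is promised. The instances built in the reductions satisfy this promise.

We use three known results:

- Integer programming is in NP [4].
- An integer program with $\nu$ variables and length $L$ can be solved in time $\nu^{O(\nu)}L^{O(1)}$ [10].
- Truth of Presburger sentences $\forall x\exists y\,\varphi$, with tuples $x,y$ and quantifier-free $\varphi$, is coNEXP-complete [5, 6]; see also [7].

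**Theorem 5.1.** For nets with linear guards, deciding whether $e$ is a cut-off is $\Pi_2^p$-complete. Deciding whether $e$ is a cut-off\* is $\Pi_2^p$-complete under every fixed bound $w\ge1$ on the width, and coNEXP-complete without such a bound.

The last claim holds because concurrent choices simulate the disjunctions that linear guards lack.

*Proof.* *Upper bounds.* As in Proposition 2.2, each set in (1) is $X(S)$ for a single system $S$ of polynomial size. For the cut-off criterion there are polynomially many such sets, so $\log H$ is polynomial in Lemma 2.1. Hence (1) fails exactly if $S_0$ has a solution of polynomial size whose visible part makes all other systems infeasible. This is a $\Sigma_2^p$ condition.

For cut-off\* events and width at most $w$, enumerate the causally closed, structurally conflict-free sets with at most $w$ maximal events. Keep those that precede $[e]$ and whose cut has the same multiset of labels as $\mathrm{cut}([e])$. Sets without an instantiation contribute nothing to the union. There are again polynomially many systems.

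Without a bound on the width, there are at most exponentially many systems. We guess a solution of $S_0$ of exponential length. Each remaining integer program has polynomially many variables, so all of them can be solved in exponential time. Thus failure of (1) is in NEXP.

*$\Pi_2^p$-hardness.* We reduce from propositional sentences $\forall x\exists y\,\varphi$ with $\varphi$ in conjunctive normal form [15]. Adding one fresh universal variable to every clause preserves the truth value, so we may assume that $\varphi$ is satisfiable.

A transition $g$ consumes the only initial token, puts $x$ on a set of output places, and puts $y$ on other places. Its guard restricts all variables to $\{0,1\}$ and expresses each clause as an inequality. A transition $g'$ removes the tokens holding $y$. A competing chain of three transitions starts from the initial token. Its last transition, with event $e$, puts an arbitrary Boolean vector on the output places.

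The width is 1, and the unfolding $\beta$ has one event per transition. Only $[g']$ and $[e]$ mark exactly the output places, and $[g']\prec[e]$. So $e$ satisfies either criterion exactly if the sentence is true.

*coNEXP-hardness.* Let $\forall x\exists y\,\varphi$ be a Presburger sentence over $\mathbb N$. We may assume that $\varphi$ is built by $\land$ and $\lor$ from inequalities $\alpha_1,\dots,\alpha_k$. Introduce a variable $b_\psi$ for every subformula $\psi$. A transition $g$ consumes the only initial token and chooses $x,y,b$ subject to
$$b_\psi\le1,\qquad b_{\psi\land\chi}\le b_\psi,\qquad b_{\psi\land\chi}\le b_\chi,\qquad b_{\psi\lor\chi}\le b_\psi+b_\chi.$$
It puts $x$ on the output places, and puts $k+1$ copies of $(x,y,b)$ on separate places.

Copy 0 can be removed by a transition with guard $b_\varphi=1$. Copy $i\ge1$ can be removed by either of two transitions, with guards $b_{\alpha_i}=0$ and $\alpha_i$. We omit the second if the single inequality $\alpha_i$ has no solution in $\mathbb N$. A competing chain of $k+3$ transitions starts from the initial token. Its last transition, with event $e$, puts arbitrary colors on the output places.

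Each transition can occur, as one sees by taking all $b_\psi$ equal to 0 or all equal to 1. So the unfolding $\beta$ has exactly one event per transition and is constructed in polynomial time.

Apart from $[e]$, the configurations that mark exactly the output places consist of $g$ and one event for each copy. They have $k+2$ events and hence precede $[e]$. In any instantiation of such a configuration, induction on $\psi$ shows that $b_\psi=1$ implies $\psi(x,y)$. Thus $\varphi(x,y)$ holds. Conversely, if $\varphi(x,y)$ holds, setting each $b_\psi$ to the truth value of $\psi$ allows all copies to be removed.

These configurations therefore represent exactly $\{x:\exists y\,\varphi\}$. So $e$ is a cut-off\* if and only if the sentence is true. ∎

## 6. Conclusions and outlook

For finite safe nets with one initial marking and Presburger guards, we determined how many colors make completeness of a symbolic prefix carry over to $\mathbb N$. This also gives the slowest possible growth of complete prefixes when the net is not symbolically compact. For linear guards, the answer depends on the number of concurrent events, unless the prefix is built with the cone-based criterion. For these guards, unbounded concurrency also raises the cost of a cut-off\* check from $\Pi_2^p$ to coNEXP.

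We did not optimize the constants, and we make no claim that the thresholds are small enough for direct use. For symbolically compact nets whose truncations need growing prefixes, we have only Proposition 3.3. It remains open whether linear guards force the outputs of ERV and ERV\* to grow faster in that case. It would also be interesting to find the thresholds for criteria between cut-off and cut-off\*, in the style of the cutting contexts of Khomenko, Koutny, and Vogler [11].
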